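\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\WZ}{W^{\ZZ}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\of}[1]{\left(#1\right)}

\title{On the dynamic width of approximate graph coloring in the presence of linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Atserias, Dawar, and Verbitsky proved that the $k$-consistency algorithm needs $k=\Omega(n)$ to reject all non-3-colorable graphs on $n$ vertices. We consider the stronger \emph{cohomological} $k$-consistency algorithm, which also solves linear equations over the integers, and we ask it to reject only the graphs of chromatic number greater than $q$. For all $3\le q<n$, we prove that it needs
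$$k=\Omega\bigl(n/(q^5\log^6q)\bigr).$$
The previous bound, due to Conneryd, Ghannane, and Pang, decays exponentially in $q$ and is trivial for $q\ge\log n$. We also obtain a bound $n/q^{O(1)}$ when $K_3$ is replaced by any fixed non-bipartite template $H$ and $\chi(H)\le q<n$.

For ordinary $k$-consistency with template $K_3$, we prove the lower bound $\Omega(n/(q^{5/2}\log^{7/2}q))$. On the other hand, a constant $k$ suffices if $q=n^\epsilon$ for a fixed $\epsilon>4/9$. This was previously known for $q$ of order $\sqrt n$.
\end{abstract}

\section{Introduction}

\paragraph{Consistency algorithms and dynamic width.}
Fix a graph $H$, called the \emph{template}. The $k$-consistency algorithm tries to refute the existence of a homomorphism $G\to H$ by comparing partial homomorphisms on sets of at most $k$ vertices. If $G\not\to H$, the least $k$ for which it succeeds is denoted by $W_H(G)$. Atserias, Dawar, and Verbitsky \cite{ADV} introduced the \emph{dynamic width} $W_H(n)$, the maximum of $W_H(G)$ over such graphs $G$ with $n$ vertices. We omit the subscript when $H=K_3$. Their main result is
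\begin{equation}\label{eq:adv}
W(n)=\Omega(n).
\end{equation}
The order of magnitude here is optimal. The result can be strengthened by making the task easier or the algorithm more powerful, and we do both.

\paragraph{Many colors.}
For $\chi(H)\le q<n$, let
$$W_H(n,q)=\max\{W_H(G): |G|=n,\ \chi(G)>q\}.$$
In particular, $W(n,3)=W(n)$. Atserias and Dalmau \cite{AD} proved that $W(n,q)$ is linear in $n$ for each fixed $q$. Ciardo and \v{Z}ivn\'y \cite{CZ} extended this to all non-bipartite templates. For $q=n^\epsilon$ with $0<\epsilon<1/2$, the bounds of \cite{AD} place $W(n,q)$ between about $n^{1-3\epsilon}$ and $n^{1-2\epsilon}$.

\paragraph{Linear equations.}
The proof of \eqref{eq:adv} in \cite{ADV} encodes a parity obstruction in a graph. It is therefore natural to allow the algorithm to solve linear equations. The \emph{cohomological $k$-consistency algorithm} of \'O Conghaile \cite{OC} alternates consistency checks with solving linear systems over $\ZZ$; see Section~\ref{s:def}. We write $\WZ_H(G)$ and $\WZ_H(n,q)$ for the corresponding width parameters, so that
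$$\WZ_H(n,q)\le W_H(n,q).$$

Chan and Ng \cite{CN} proved linear lower bounds for this algorithm for certain pairs of a clique $H$ and a number $q$. The strongest result known to us is due to Conneryd, Ghannane, and Pang \cite{CGP}. They show that a random $d$-regular graph, whose chromatic number exceeds $d/(4\log d)$, passes the test for 3-colorability up to $k=n\,d^{-O(d)}$. This gives
\begin{equation}\label{eq:cgp}
\WZ(n,q)\ge n\cdot2^{-O(q\log^2q)},
\end{equation}
which is linear for fixed $q$ but says nothing for $q\ge\log n$.

\paragraph{The 3-colorability problem.}
Our main result replaces the exponential loss in \eqref{eq:cgp} by a polynomial one. For all $3\le q<n$,
\begin{equation}\label{eq:main}
\WZ(n,q)=\Omega\of{\frac{n}{q^5\log^6q}},
\end{equation}
where the implied constant is absolute (Theorem~\ref{thm:main}). The case $q=3$ implies \eqref{eq:adv}. For every fixed $\epsilon<1/5$, polynomial width is needed even to separate 3-colorable graphs from graphs that are not $n^\epsilon$-colorable. The upper bound of \cite{AD} shows that a polynomial loss is unavoidable. We do not claim that the exponent 5 is optimal.

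The proof also applies to random graphs of average degree $d$, where $3\le d=o(n^{1/5})$. For these it gives the bound $\Omega(n/(d^5\log d))$, both on the cohomological width and on the degree of polynomial calculus refutations of 3-colorability over any field (Corollary~\ref{cor:random}).

\paragraph{Other templates.}
Let $H$ be a fixed non-bipartite graph whose shortest odd cycle has length $h$. For $\chi(H)\le q<n$ we prove
\begin{equation}\label{eq:H}
\WZ_H(n,q)=\Omega\of{\frac{n}{q^{6h+1}\log^{6h+2}q}}
\end{equation}
(Theorem~\ref{thm:H}). This extends the graph case of \cite{CZ} to the cohomological algorithm.

\paragraph{Consistency without equations.}
For the ordinary algorithm we improve both bounds of \cite{AD} (Theorems \ref{thm:plain} and~\ref{thm:upper}). For all $3\le q<n$,
\begin{equation}\label{eq:plain}
W(n,q)=\Omega\of{\frac{n}{q^{5/2}\log^{7/2}q}}.
\end{equation}
In the other direction, for fixed $\epsilon$,
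\begin{equation}\label{eq:upper}
W(n,n^\epsilon)=
\begin{cases}
O(n^{4/3-3\epsilon}\log^4n)&\text{if }2/5<\epsilon\le4/9,\\
O(1)&\text{if }4/9<\epsilon<1.
\end{cases}
\end{equation}
Thus the exponent $\epsilon$ at which the width becomes bounded lies between $2/5$ and $4/9$. The bounds of \cite{AD} placed it between $1/3$ and $1/2$.

In \cite{ADV}, the bound \eqref{eq:adv} is deduced from a bound for full first-order logic. Our results concern the consistency algorithms, and we do not extend that logical statement to $q>3$.

\paragraph{Related work: The method.}
The proof of \eqref{eq:cgp} builds on the polynomial calculus lower bound of Conneryd, de Rezende, Nordstr\"om, Pang, and Risse \cite{CRNPR}, which uses the method of Alekhnovich and Razborov \cite{AR}. There, one monomial order is fixed for the whole graph, and each small set of vertices is closed under descending paths. This closure causes the exponential loss.

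From \cite{CRNPR} we take the use of order-decreasing substitutions, and the idea of insulating a set by fixing colors in its second neighborhood. From \cite{CGP} we take the use of lexicographic orders to obtain integer solutions. Two steps are new. First, every small closed set receives its own order. These orders may disagree, but a rank count shows that the decompositions they produce can be glued. Second, the variables belonging to one vertex are placed far apart in the order, which makes descending paths unnecessary.

\section{Strategies and linear equations}\label{s:def}

Graphs are finite and simple. The vertices of the template $H$ are called \emph{colors}. For $X\subseteq V(G)$, let $e(X)$ be the number of edges of $G[X]$, and let $\Hom(X)$ be the set of homomorphisms $G[X]\to H$. The set $\Hom(\emptyset)$ consists of the empty map.

A \emph{$k$-strategy} is a nonempty family $\cS$ of partial homomorphisms, each defined on at most $k$ vertices, with two properties. It is closed under restriction, and each member defined on fewer than $k$ vertices extends within $\cS$ to any further vertex. Such a family describes a winning strategy of Duplicator in the existential $k$-pebble game \cite{KV}, and $W_H(G)$ is the least $k$ for which none exists.

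Write $\cS(X)$ for the set of members with domain $X$. With $\cS$ we associate the following system in the unknowns $z_\psi$, $\psi\in\cS$:
\begin{equation}\label{eq:system}
z_\xi=\sum_{\psi\in\cS(X'),\ \psi|_X=\xi}z_\psi
\qquad(X\subseteq X',\ |X'|\le k,\ \xi\in\cS(X)).
\end{equation}
We call $\cS$ \emph{cohomological} if, for every $\phi\in\cS$, this system has an integer solution in which $z_\phi=1$ and $z_\psi=0$ for all other $\psi$ with the same domain as $\phi$. The algorithm of \cite{OC} accepts $G$ exactly when a cohomological $k$-strategy exists; see also \cite[Section 1.5]{CGP}. We let $\WZ_H(G)$ be the least $k$ for which there is none, with the value $\infty$ if $G\to H$.

A strategy of either kind for a subgraph of $H$ is also one for $H$. For lower bounds it therefore suffices to consider odd cycles as templates.

We will also obtain bounds for \emph{polynomial calculus} over a field $\FF$. Its variables are $x_{v,a}$ for $v\in V(G)$ and $a\in V(H)$. The axioms are $x_{v,a}^2-x_{v,a}$, $\sum_ax_{v,a}-1$, the products $x_{v,a}x_{v,b}$ for $a\ne b$, and the products $x_{u,a}x_{v,b}$ for $uv\in E(G)$ and $ab\notin E(H)$. A \emph{refutation} derives the polynomial 1 by taking linear combinations and multiplying by variables. Its \emph{degree} is the largest degree of a polynomial occurring in it.

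\section{Sparse graphs and closed sets}\label{s:sparse}

This section uses standard potential and first moment arguments. Let $1<\beta<2$, $0<\delta\le1$, and $s>0$. The function
$$f(X)=\beta|X|-e(X)$$
is submodular: $f(X\cap X')+f(X\cup X')\le f(X)+f(X')$. We call $G$ \emph{$(\beta,\delta,s)$-sparse} if $f(X)\ge\delta|X|$ whenever $|X|\le s$.

In such a graph, a set $U$ is \emph{closed} if $|U|\le s$, $f(U)\le\delta s/2$, and $f(X)>f(U)$ for every $X\supsetneq U$ with $|X|\le s$. By sparsity, a closed set has at most $s/2$ vertices.

Suppose that $U\subseteq Y$ are closed. The \emph{depth} of a vertex of $Y$ is its distance from $U$ in $G[Y]$, possibly infinite. For each vertex of finite positive depth, we choose a neighbor of smaller depth as its \emph{parent}. The edge between them is a \emph{parent edge}.

\begin{lemma}\label{lem:closed}
Let $G$ be $(\beta,\delta,s)$-sparse.
\begin{enumerate}
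\item The empty set is closed, and so is the intersection of two closed sets.
\item Every set of at most $\delta s/4$ vertices lies in a closed set.
\item If $U\subseteq Y$ are closed and $\emptyset\ne X\subseteq Y\setminus U$, then $e(U\cup X)-e(U)<\beta|X|$.
\item Let $U\subseteq Y$ be closed. If an edge of $G[Y]$ is neither inside $U$ nor a parent edge, then the depths of its ends sum to more than $1/(\beta-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1.} The empty set is closed by sparsity. If $U$ is closed and $|X|\le s/2$, then
$$f(U\cap X)\le f(X)+f(U)-f(U\cup X)\le f(X),$$
and the last inequality is strict unless $X\subseteq U$. In particular, closed sets $U,U'$ satisfy $f(U\cap U')\le\delta s/2$. Suppose that $X\supseteq U\cap U'$, $|X|\le s$, and $f(X)\le f(U\cap U')$. Then $|X|\le s/2$ by sparsity, and hence
$$f(U\cap U')=f(U\cap U'\cap X)\le f(U'\cap X)\le f(X).$$
Equality holds throughout, which forces $X=U\cap U'$.

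{\bf 2.} Among the supersets of the given set $X$ with at most $s$ vertices, take an inclusion-maximal minimizer of $f$. Its value is at most $f(X)\le2|X|\le\delta s/2$, so it is closed.

{\bf 3.} This is the inequality $f(U\cup X)>f(U)$.

{\bf 4.} We may assume that the depths are finite. Let $X$ consist of the two ends and their ancestors, omitting the vertices of $U$. Then $X$ is nonempty, $|X|$ is at most the sum of the depths, and $e(U\cup X)-e(U)\ge|X|+1$. Part 3 gives $|X|>1/(\beta-1)$.
\end{proof}

If $X$ lies in a closed set, let $\cl(X)$ be the smallest closed set containing it. For an integer $k\le\delta s/4$, define a family $\cS$ by
\begin{equation}\label{eq:S}
\cS(X)=\{\phi|_X:\phi\in\Hom(\cl(X))\}\qquad(|X|\le k).
\end{equation}

\begin{lemma}\label{lem:strategy}
Suppose that, for all closed $U\subseteq Y$, every member of $\Hom(U)$ extends to a member of $\Hom(Y)$. Then $\cS$ is a $k$-strategy.
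\end{lemma}

\begin{proof}
The family contains the empty map. Both required properties follow because $X\subseteq X'$ implies $\cl(X)\subseteq\cl(X')$.
\end{proof}

Sparse graphs of large chromatic number come from the deletion method of Erd\H{o}s \cite{Erdos}. Call a nonempty set $X$ \emph{dense} if $|X|\le s$ and $e(X)\ge\max\{|X|,\beta|X|-1\}$.

\begin{lemma}\label{lem:random}
Fix $1<\beta<2$ and let $\gamma=\beta/(\beta-1)$. There is $c=c(\beta)>0$ such that the following statements hold with
$$\delta=\frac{\beta-1}{2\ln d}\quad\text{and}\quad s=\frac{cn}{d^\gamma}.$$
\begin{enumerate}
\item If $d\ge3$ and $s\to\infty$, then the random graph $G(n,d/n)$ is $(\beta,\delta,s)$-sparse with probability tending to 1.
\item If $3\le q<n$ and $d=8q\ln(8\ee q)$, then there is a $(\beta,\delta,s)$-sparse graph on $n$ vertices with chromatic number greater than $q$ and no dense set. In this case
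\begin{equation}\label{eq:ds}
\delta s=\Omega\of{\frac{n}{q^\gamma\log^{\gamma+1}q}}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1.} Take $c\le1/2$ and put $b=\beta-\delta$, so that $b-1\ge(\beta-1)/2$. Let $1\le t\le s$; then $2td/n\le1$. For $m\ge t$, the expected number of $t$-sets spanning at least $m$ edges is at most
\begin{equation}\label{eq:count}
(\ee n/t)^t(2td/n)^m.
\end{equation}
Since $d^{\,b-\gamma(b-1)}=\sqrt\ee$, a sufficiently small $c$ ensures that
\begin{equation}\label{eq:bracket}
\frac{\ee n}t\of{\frac{2td}n}^b=2^b\ee^{3/2}\of{\frac{ct}s}^{b-1}\le\frac18\of{\frac ts}^{(\beta-1)/2}.
\end{equation}
Thus sparsity fails with probability at most $\sum_{t\le s}8^{-t}(t/s)^{(\beta-1)/2}$. This is at most $1/7$ and tends to 0 as $s\to\infty$.

{\bf 2.} If $s<1$, take $K_n$. Otherwise $n\ge d\ge4q$, and we start with $G(n,d/n)$. By \eqref{eq:count} and \eqref{eq:bracket}, the expected number of dense $t$-sets is at most $8^{-t}n/(2td)$. Hence dense sets cover more than $n/2$ vertices with probability at most $1/(7d)$. An independent set of size $a=\lceil n/(2q)\rceil$ exists with probability at most
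$$\binom na\exp\of{-\frac dn\binom a2}\le\bigl(2\ee q\cdot\ee^{-d/(8q)}\bigr)^a\le\frac14.$$
So there is a sparse graph for which neither event occurs. Delete all edges incident with vertices of dense sets. The resulting graph is sparse and has no dense set. The vertices outside the former dense sets induce a subgraph of order at least $n/2$ and independence number less than $n/(2q)$. Its chromatic number exceeds $q$.
\end{proof}

\section{From local orders to integer solutions}\label{s:glue}

Fix a template $H$ and a $(\beta,\delta,s)$-sparse graph $G$. Let $Y$ be closed, and suppose that each $v\in Y$ has a \emph{default color} $o(v)$. The \emph{variables over} a set $U\subseteq Y$ are the $x_{v,a}$ with $v\in U$ and $a\ne o(v)$. We regard $x_{v,a}$ as the function on homomorphisms that equals 1 if $v$ has color $a$, and 0 otherwise. The variables over $U$ identify $\Hom(U)$ with a subset of a Boolean cube.

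We call $Y$ \emph{triangular} if one can choose default colors, and a linear order of the variables over $Y$, with the following property. For every closed $U\subseteq Y$ there is a map $E:\Hom(U)\to\Hom(Y)$ such that
\begin{enumerate}
\item[(T1)] $E(\phi)$ extends $\phi$;
\item[(T2)] for each variable $x$ over $Y\setminus U$, the value $x(E(\phi))$ is determined by the values at $\phi$ of the variables over $U$ that are smaller than $x$.
\end{enumerate}
The choices made for different sets $Y$ need not agree.

\begin{theorem}\label{thm:criterion}
Suppose that every closed set is triangular, and let $k\le\delta s/4$ be a nonnegative integer. Then there is a cohomological $k$-strategy. Moreover, there is no polynomial calculus refutation of degree at most $k$ over any field.
\end{theorem}

The proof occupies this section. Until we turn to polynomial calculus, monomials are multilinear. They are ordered lexicographically: $m<m'$ if the largest variable occurring in exactly one of them occurs in $m'$.

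A monomial is \emph{standard} for a set $P\subseteq\{0,1\}^N$ if, as a function on $P$, it is not a rational linear combination of smaller monomials. The following fact is known \cite{FRR,CGP}. We include a short proof.

\begin{lemma}\label{lem:lex}
The standard monomials form a basis of the abelian group $\ZZ^P$.
\end{lemma}

\begin{proof}
By induction on $N$, we construct a set $\St(P)$ of $|P|$ monomials such that every monomial $m$ equals, on $P$, an integer combination of members of $\St(P)$ not exceeding $m$. This suffices. Indeed, the monomials generate $\ZZ^P$, so $\St(P)$ is a generating set of size $|P|$ and hence a basis. The stated property then shows that its members are exactly the standard monomials.

The case $N=0$ is clear. Otherwise let $x$ be the largest variable, and let $P_0,P_1\subseteq\{0,1\}^{N-1}$ be the slices of $P$ at $x=0$ and $x=1$. Put
$$\St(P)=\St(P_0\cup P_1)\ \cup\ x\cdot\St(P_0\cap P_1).$$
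This set has size $|P_0|+|P_1|=|P|$. Monomials without $x$ are handled by the induction hypothesis for $P_0\cup P_1$.

Consider a monomial $xm$. On $P_0\cap P_1$ we have $m=g$, where $g$ is an integer combination of members of $\St(P_0\cap P_1)$ not exceeding $m$. If two points of $P$ differ only in the coordinate $x$, then $x(m-g)$ vanishes at both. So $x(m-g)$ is given on $P$ by an integer function on $P_0\cup P_1$. It is therefore an integer combination of members of $\St(P_0\cup P_1)$, all of which are smaller than $xm$.
\end{proof}

From now on, assume that every closed set is triangular. For closed $U$, let $A(U)$ be the ring of integer functions on $\Hom(U)$. If $U\subseteq Y$ are closed, the restriction map $\Hom(Y)\to\Hom(U)$ is onto by (T1). We may thus regard $A(U)$ as a subring of $A(Y)$. These embeddings are compatible with each other and do not depend on any choice of order.

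\begin{lemma}\label{lem:local}
Let $Y$ be closed, and use the default colors and order chosen for $Y$. For every closed $U\subseteq Y$, the monomials over $U$ that are standard for $\Hom(Y)$ form a basis of $A(U)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lex}, it suffices to show that a monomial $m$ over $U$ is standard for $\Hom(U)$ if and only if it is standard for $\Hom(Y)$. An expression of $m$ through smaller monomials on $\Hom(U)$ remains valid on $\Hom(Y)$.

Conversely, suppose that $m=\sum_ic_im_i$ on $\Hom(Y)$, with all $m_i<m$. Compose this identity with $E$. By (T1), the variables over $U$ do not change. By (T2), every other variable becomes a polynomial in smaller variables over $U$. Suppose that $m_i$ contains variables over $Y\setminus U$, and let $x$ be the largest of them. Then $x$ disappears from $m_i$, and only variables smaller than $x$ are introduced. All resulting monomials are therefore smaller than $m_i$. This expresses $m$ through smaller monomials on $\Hom(U)$.
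\end{proof}

The next lemma removes the dependence on the orders.

\begin{lemma}\label{lem:glue}
There are subgroups $B(U)\subseteq A(U)$, one for each closed set $U$, such that every closed $Y$ satisfies
\begin{equation}\label{eq:sum}
A(Y)=\bigoplus_{U\subseteq Y,\ U\text{ closed}}B(U).
\end{equation}
\end{lemma}

\begin{proof}
The \emph{support} of a monomial is the set of vertices that it mentions. For closed $U\subseteq Y$, let $B_Y(U)$ be generated by those standard monomials for $\Hom(Y)$ whose support has closure $U$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:localsum}
A(U)=\bigoplus_{U'\subseteq U}B_Y(U').
\end{equation}
Here and below, sums range over closed sets. Put $A^-(U)=\sum_{U'\subsetneq U}A(U')$. It follows that
$$A(U)=A^-(U)\oplus B_Y(U).$$
In particular, the rank of $B_Y(U)$ does not depend on $Y$.

Define $B(U)=B_U(U)$. Since $A(Y)=A^-(Y)\oplus B(Y)$, induction on $|Y|$ shows that the natural map
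$$\bigoplus_{U\subseteq Y}B(U)\longrightarrow A(Y)$$
is onto. Each $B(U)$ has the same rank as $B_Y(U)$. By \eqref{eq:localsum} with $U=Y$, the two sides are thus free abelian groups of the same finite rank. A surjection between such groups is an isomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By (T1) and Lemma~\ref{lem:strategy}, the family $\cS$ defined in \eqref{eq:S} is a $k$-strategy. Let $\phi\in\cS(X_0)$. Put $U_0=\cl(X_0)$ and choose $\phi_0\in\Hom(U_0)$ extending $\phi$.

Define an additive map $B(U)\to\ZZ$ for each closed $U$. It is evaluation at $\phi_0|_U$ if $U\subseteq U_0$, and it is zero otherwise. By \eqref{eq:sum}, these maps combine into additive maps $\ell_Y:A(Y)\to\ZZ$. For closed $U\subseteq Y$, the map $\ell_Y$ extends $\ell_U$. Moreover, $\ell_{U_0}$ is evaluation at $\phi_0$.

For $\psi\in\cS(X)$, let $1_\psi\in A(\cl(X))$ be the indicator of the homomorphisms extending $\psi$, and set
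$$z_\psi=\ell_{\cl(X)}(1_\psi).$$
Let $X\subseteq X'$, $|X'|\le k$, and $\xi\in\cS(X)$. In $A(\cl(X'))$, the function $1_\xi$ is the sum of the $1_\psi$ over all $\psi\in\cS(X')$ extending $\xi$. Applying $\ell_{\cl(X')}$ gives \eqref{eq:system}. For $\psi\in\cS(X_0)$ we have $z_\psi=1_\psi(\phi_0)$, which is 1 if $\psi=\phi$ and 0 otherwise. Thus $\cS$ is cohomological.

Now let $\FF$ be a field, and let $\mathcal A=\bigoplus_UB(U)\otimes\FF$, the sum being over all closed sets. By \eqref{eq:sum}, the spaces $A(Y)\otimes\FF=\FF^{\Hom(Y)}$ embed in $\mathcal A$ compatibly. Consider a monomial $m$ of degree at most $k$ in the variables of Section~\ref{s:def}, not necessarily multilinear. If its support is $X$, it defines a function on $\Hom(\cl(X))$ and hence an element $R(m)\in\mathcal A$. Extend $R$ linearly. Then $R(1)\ne0$, while $R$ vanishes on all axioms of degree at most $k$.

For a variable $x=x_{v,a}$, define a linear map $M_x:\mathcal A\to\mathcal A$ as follows. If $U\cup\{v\}$ lies in a closed set, then $M_x$ acts on $B(U)\otimes\FF$ as multiplication by $x$ in $A(\cl(U\cup\{v\}))\otimes\FF$. On the other summands it is zero. If $m$ has support $X$ and degree less than $k$, then $R(xm)=M_xR(m)$, because both sides equal the function $xm$ on $\Hom(\cl(X\cup\{v\}))$. Consequently, $R$ vanishes on every polynomial derivable in degree at most $k$, and 1 is not among them.
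\end{proof}

\section{A lower bound for 3-colorability}\label{s:three}

In this section $H=K_3$, with colors in $\ZZ/3\ZZ$.

\begin{lemma}\label{lem:three}
In a $(5/4,\delta,s)$-sparse graph, every closed set is triangular.
\end{lemma}

\begin{proof}
Let $Y$ be closed. Every nonempty subgraph of $G[Y]$ has a vertex of degree at most 2, so $G[Y]$ has a proper 3-coloring $\lambda$. Put $o(v)=\lambda(v)-1$. The two variables of $v$ are
$$y_v=x_{v,\lambda(v)}\quad\text{and}\quad y'_v=x_{v,\lambda(v)+1}.$$
Choose an order in which all variables $y_u$ are smaller than all variables $y'_v$.

Let $U\subseteq Y$ be closed. Let $N_1$ and $N_2$ be the sets of vertices of depth 1 and 2, and let $Q=Y\setminus(U\cup N_1\cup N_2)$. By Lemma~\ref{lem:closed}.4, every edge within $U\cup N_1\cup N_2$ lies inside $U$ or is a parent edge. No vertex of $Q$ has a neighbor in $U\cup N_1$.

We first color $N_2\cup Q$, independently of the coloring of $U$. A vertex of $N_2$ with parent $v$ receives the color $\lambda(v)$. This coloring extends greedily to $Q$, provided that every nonempty $Q'\subseteq Q$ contains a vertex with at most two neighbors in $Q'\cup N_2$.

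Suppose that some $Q'$ contains no such vertex. If $m$ edges join $Q'$ to $N_2$, then $2e(Q')+m\ge3|Q'|$. Let $X$ consist of $Q'$, its neighbors in $N_2$, and the parents of these neighbors. Then $|X|\le|Q'|+2m$. Counting one parent edge for each vertex of $X\setminus Q'$, we obtain
$$e(U\cup X)-e(U)\ge e(Q')+m+|X|-|Q'|\ge|X|+\frac{|Q'|+m}2\ge\frac54|X|.$$
This contradicts Lemma~\ref{lem:closed}.3. So the extension to $Q$ exists, and we fix one.

Given $\phi\in\Hom(U)$, it remains to define $E(\phi)$ on $N_1$. Let $v\in N_1$ have parent $u$. If $\phi(u)\ne\lambda(u)$, give $v$ the color $\lambda(u)$. Otherwise give it the color different from both $\lambda(u)$ and $\lambda(v)$. In either case the color of $v$ differs from $\phi(u)$. It also differs from $\lambda(v)$, which is the color of every neighbor of $v$ in $N_2$. Hence $E(\phi)$ is a proper coloring, and (T1) holds.

On the image of $E$, all variables over $N_2\cup Q$ are constant. For $v\in N_1$ with parent $u$, the variable $y_v$ is zero, and $y'_v$ is determined by the smaller variable $y_u$. This proves (T2).
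\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $3\le q<n$,
$$\WZ(n,q)\ge\frac{c\,n}{q^5\log^6q}.$$
\end{theorem}

\begin{proof}
Take the graph $G$ from Lemma~\ref{lem:random}.2 with $\beta=5/4$, so that $\gamma=5$. Lemma~\ref{lem:three} and Theorem~\ref{thm:criterion} give $\WZ(G)>\delta s/4$. Now apply \eqref{eq:ds}.
\end{proof}

Lemma~\ref{lem:three} does not require the absence of dense sets. We can therefore use Lemma~\ref{lem:random}.1 as well.

\begin{corollary}\label{cor:random}
Let $3\le d=o(n^{1/5})$. With probability tending to 1, the graph $G=G(n,d/n)$ satisfies $\WZ(G)=\Omega(n/(d^5\log d))$, and every polynomial calculus refutation of its 3-colorability, over any field, has degree $\Omega(n/(d^5\log d))$.
\end{corollary}

\section{Other non-bipartite templates}\label{s:H}

\begin{theorem}\label{thm:H}
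Let $H$ contain an odd cycle of length $h$. There is $c=c(h)>0$ such that, for all $\chi(H)\le q<n$,
$$\WZ_H(n,q)\ge\frac{c\,n}{q^{6h+1}\log^{6h+2}q}.$$
\end{theorem}

We may assume that $H=C_h$. Take the graph $G$ from Lemma~\ref{lem:random}.2 with $\beta=1+1/(6h)$, so that $\gamma=6h+1$. By Theorem~\ref{thm:criterion} and \eqref{eq:ds}, it suffices to show that each closed set $Y$ is triangular.

Write $\|\cdot\|$ for the distance to 0 in $\mathbb R/\ZZ$, and let $\tau=1/(2h)$. We represent the colors by the multiples of $1/h$ in $\mathbb R/\ZZ$, with $a$ adjacent to $a+\frac12\pm\tau$. This graph is a cycle of length $h$.

\begin{lemma}\label{lem:theta}
There is a map $\theta:Y\to\mathbb R/\ZZ$ such that $\|\theta(v)-\theta(u)-\frac12\|\le\tau/2$ for every edge $uv$ of $G[Y]$.
\end{lemma}

\begin{proof}
Since there is no dense set, all cycles in $G[Y]$ are longer than $6h$. We prove the statement for all $X\subseteq Y$ by induction on $|X|$.

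A vertex of degree at most 1 in $G[X]$ can be removed and assigned a value afterwards. The same holds for a path on $2h-1$ vertices that all have degree 2 in $G[X]$. Indeed, these are the inner vertices of a walk with $2h$ edges. The values at the ends of the walk are at distance at most $1/2$, and we spread this difference evenly over its edges.

Suppose that $X\ne\emptyset$ and neither reduction applies. Then no component of $G[X]$ is a cycle. Suppressing the vertices of degree 2 gives a multigraph with $n_0$ vertices and $m_0\ge3n_0/2$ edges. We have $|X|\le n_0+(2h-2)m_0\le2hm_0$, and so
$$e(X)-|X|=m_0-n_0\ge\frac{m_0}3\ge\frac{|X|}{6h}.$$
This contradicts sparsity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
The \emph{deviation} of a color $a$ at $v$ is $D(v,a)=\|a-\theta(v)\|$. It is at most $h\tau$. Choose the default color $o(v)$ with deviation at most $\tau$. Order the variables $x_{v,a}$ so that a larger deviation gives a smaller variable, breaking ties arbitrarily.

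For an edge $uv$ and a color $a$, we define a color $T_{uv}(a)$ adjacent to $a$.
\begin{itemize}
\item If $D(u,a)\le\tau$, let $T_{uv}(a)=o(v)$. The distance $\|o(v)-a-\frac12\|$ is an odd multiple of $\tau$ and is at most $\tau+\tau/2+\tau$. Hence it equals $\tau$, and the two colors are adjacent. In particular, $o$ is a homomorphism.
\item If $D(u,a)>\tau$, one of the colors $a+\frac12\pm\tau$ is at distance $D(u,a)-\tau$ from $\theta(u)+\frac12$. Let $T_{uv}(a)$ be such a color. Its deviation at $v$ is at most $D(u,a)-\tau/2$.
\end{itemize}

Let $U\subseteq Y$ be closed and $\phi\in\Hom(U)$. We define $E(\phi)$ in order of depth. If $v$ has parent $u$, and $u$ has color $a$, then $v$ receives $T_{uv}(a)$. Vertices of infinite depth receive their default colors.

Once a vertex has deviation at most $\tau$, all its descendants receive default colors. Until then, the deviation falls by at least $\tau/2$ in each step. So all vertices of depth at least $2h-1$ have default colors. Edges inside $U$ and parent edges are mapped to edges by construction. By Lemma~\ref{lem:closed}.4, both ends of any other edge have depth at least $3h$, so they have default colors. This proves (T1).

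Let $v\in Y\setminus U$ and $a\ne o(v)$. If $v$ has infinite depth, then $x_{v,a}(E(\phi))=0$. Otherwise the color of $v$ depends only on the color of its ancestor $u\in U$. Each color $b$ of $u$ that produces $a$ at $v$ satisfies $D(u,b)>\tau$ and $D(u,b)>D(v,a)$. Thus $x_{u,b}$ is a variable smaller than $x_{v,a}$. The function $x_{v,a}(E(\phi))$ is the sum of these variables, which proves (T2).
\end{proof}

\section{Consistency without equations}\label{s:plain}

We return to $H=K_3$. An ordinary strategy requires only that colorings extend, so denser graphs can be used. Recall that a graph is \emph{4-critical} if it is not 3-colorable but all its proper subgraphs are.

\begin{proposition}[Kostochka and Yancey \cite{KY}]\label{prop:KY}
A 4-critical graph on $m$ vertices has at least $(5m-2)/3$ edges.
\end{proposition}

Following Krivelevich \cite{Kriv}, Kostochka and Yancey used this to find graphs of large chromatic number whose small subgraphs are 3-colorable. Closed sets allow us to make the local colorings consistent.

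\begin{theorem}\label{thm:plain}
For all $3\le q<n$, we have $W(n,q)=\Omega(n/(q^{5/2}\log^{7/2}q))$.
\end{theorem}

\begin{proof}
Take the graph from Lemma~\ref{lem:random}.2 with $\beta=5/3$, so that $\gamma=5/2$. By Lemma~\ref{lem:strategy} and \eqref{eq:ds}, it suffices to extend a proper coloring of a closed set $U$ to a closed set $Y\supseteq U$.

In $G[Y]$, replace $U$ by a triangle whose vertices are the colors. Join each vertex of $Y\setminus U$ to the colors of its neighbors in $U$. If the coloring does not extend, this graph has a 4-critical subgraph $F$. Write $V(F)=X\cup T$, where $X\subseteq Y\setminus U$ and $T$ lies in the triangle. Then $T\ne\emptyset$, since otherwise $X$ would be dense by Proposition~\ref{prop:KY}. Therefore
$$\tfrac53|V(F)|-|E(F)|\ge f(U\cup X)-f(U)+\tfrac53|T|-\tbinom{|T|}2\ge\tfrac53,$$
contrary to Proposition~\ref{prop:KY}.
\end{proof}

We now show that this polynomial lower bound cannot be continued past $q=n^{4/9}$.

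\begin{theorem}\label{thm:upper}
Let $\epsilon$ be fixed. If $2/5<\epsilon\le4/9$, then $W(n,n^\epsilon)=O(n^{4/3-3\epsilon}\log^4n)$. If $4/9<\epsilon<1$, then $W(n,n^\epsilon)=O(1)$.
\end{theorem}

Like the upper bound in \cite{AD}, the proof starts from Wigderson's observation \cite{Wig} that neighborhoods must be bipartite. We also use Blum's device \cite{Blum} of removing independent sets with small neighborhoods. The additional step is to enlarge, repeatedly, the set of vertices that cannot be colored red.

By monotonicity we may assume $2/5<\epsilon<1/2$. Let $n$ be large, let $G$ have $n$ vertices and $\chi(G)>n^\epsilon$, and put $t=\lfloor n^\epsilon/(2\ln n)\rfloor$. Write $N(X)$ for the union of the neighborhoods of the vertices of $X$. Call a nonempty graph \emph{expanding} if $|N(I)|\ge t|I|$ for each of its independent sets $I$.

Some induced subgraph of $G$ is expanding. Otherwise, in any induced subgraph we could repeatedly select an independent set $I$ with $|N(I)|<t|I|$ and delete $I\cup N(I)$. The selected sets together would form an independent set containing at least a $1/(t+1)$ fraction of the vertices. This would give $\chi(G)\le(t+1)\ln n+1\le n^\epsilon$.

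A strategy restricts to induced subgraphs. From now on we work in an expanding induced subgraph and suppose that it has a $k$-strategy $\cS$, where $k\ge5$. Independent sets in this subgraph have at most $n/t$ vertices. A union of $k$-strategies is a $k$-strategy, so we may assume that $\cS$ is invariant under permutations of the colors.

For $\phi\in\cS$, let $|\phi|$ be the size of its domain. Let $Z(\phi)$ be the set of vertices that are red in no member of $\cS$ extending $\phi$. This set can only grow when $\phi$ is extended. It contains all neighbors of the red vertices of $\phi$.

\begin{lemma}\label{lem:bip}
If $|\phi|\le k-3$, then $Z(\phi)$ induces a bipartite graph, and hence $|Z(\phi)|\le2n/t$. In particular, the neighborhood of every vertex is bipartite.
\end{lemma}

\begin{proof}
Suppose that $v_1,\dots,v_r$ is an odd cycle in $Z(\phi)$. Extend $\phi$ to $v_1$. Keeping this assignment, move along the cycle with two further pebbles. The colors alternate between the two colors other than red. So the adjacent vertices $v_r$ and $v_1$ receive the same color, a contradiction. For the last statement, let $\phi$ color a single vertex red.
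\end{proof}

Fix an integer $j$ with $1\le j\le n/t^2$.

\begin{lemma}\label{lem:hit}
Let $\phi\in\cS$ with $|\phi|+j\le k-3$, and let $8n/t^2\le m\le t$. Consider a family of sets, possibly with repetitions, each of size at least $m$ and each contained in the neighborhood of a vertex. Then $\phi$ has an extension $\psi\in\cS$ with $|\psi|\le|\phi|+j$ such that $Z(\psi)$ meets at least a $jmt/(8n)$ fraction of these sets.
\end{lemma}

\begin{proof}
We extend $\phi$ in at most $j$ steps. Let $\psi$ be the current extension. Each set $C$ of the family is bipartite, so $|N(C)|\ge mt/2$. Hence
$$|N(C)\setminus Z(\psi)|\ge mt/2-2n/t\ge mt/4.$$
By averaging, some vertex $x\notin Z(\psi)$ has a neighbor in at least a fraction $p=mt/(4n)$ of the sets not yet met. Color $x$ red; these sets are now met. Since $jp\le1$, the final fraction is at least $1-(1-p)^j\ge jp/2$.
\end{proof}

\begin{lemma}\label{lem:grow}
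Let $\Lambda=2^{-16}j^3t^9/n^4$. Every $\phi\in\cS$ with $|\phi|+3j\le k-4$ has an extension $\psi\in\cS$ such that $|\psi|\le|\phi|+3j$ and $|Z(\psi)|\ge\Lambda|Z(\phi)|$.
\end{lemma}

\begin{proof}
Put $m=\lfloor t^3/(8n)\rfloor$. Since $2/5<\epsilon<1/2$ and $n$ is large, we have $8n/t^2\le m\le t/2$ and $m\ge t^3/(16n)$. Choose an independent set $I\subseteq Z(\phi)$ with $|I|\ge|Z(\phi)|/2$. By expansion and Hall's theorem, there are pairwise disjoint sets $S_u\subseteq N(u)$ of size $t$, one for each $u\in I$.

Fix $u\in I$. Call a vertex of $N(S_u)$ \emph{rich} if it has at least $m$ neighbors in $N(S_u)$. The other vertices of $N(S_u)$ induce an $m$-colorable graph, so there are at most $mn/t\le t^2/8$ of them. Call a vertex of $S_u$ \emph{good} if it has at least $t/2$ rich neighbors. At least half of the vertices of $S_u$ are good. Otherwise, as $S_u$ is bipartite, the vertices that are not good would include an independent set $J$ with $|J|\ge t/4$. Then
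$$|N(J)|<t^2/8+|J|t/2\le t|J|,$$
contrary to expansion.

We apply Lemma~\ref{lem:hit} three times, to families indexed by $u$. Each time we retain only those $u$ whose set is met, and choose a vertex at which it is met.
\begin{enumerate}
\item The set for $u$ consists of the good vertices of $S_u$. We choose $a_u$.
\item The set for $u$ consists of the rich neighbors of $a_u$. We choose $b_u$.
\item The set for $u$ is $N(b_u)\cap N(S_u)$. We choose $c_u$.
\end{enumerate}
These sets have sizes at least $t/2$, $t/2$, and $m$, respectively. Let $\psi$ be the final extension. The number of retained vertices $u$ is at least
$$\frac{|Z(\phi)|}2\of{\frac{jt^2}{16n}}^2\frac{jt^4}{128n^2}=\frac{\Lambda|Z(\phi)|}t.$$

For each retained $u$, choose $v_u\in S_u$ adjacent to $c_u$. The vertices $v_u$ are distinct. The sequence $u,a_u,b_u,c_u,v_u,u$ is a closed walk of length 5, and $u,a_u,b_u,c_u\in Z(\psi)$. By Lemma~\ref{lem:bip}, $v_u\notin Z(\psi)$.

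Every neighbor of $v_u$, however, lies in $Z(\psi)$. Otherwise we could color it red, obtaining an extension $\psi'$ with $|\psi'|\le k-3$ for which $Z(\psi')$ contains the whole walk. Thus the vertices $v_u$ form an independent set whose neighborhood lies in $Z(\psi)$. Expansion gives $|Z(\psi)|\ge\Lambda|Z(\phi)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with one red vertex, so that $Z(\phi)\ne\emptyset$. If $k\ge3jr+5$, we can apply Lemma~\ref{lem:grow} $r$ times, and then $\Lambda^r\le n$. Hence $W(G)\le3jr+5$ whenever $\Lambda^r>n$.

If $\epsilon\le4/9$, take $j=\lceil64n^{4/3}/t^3\rceil$ and $r=\lceil\log_2n\rceil$. Then $j\le n/t^2$ for large $n$, $\Lambda\ge4$, and $jr=O(n^{4/3-3\epsilon}\log^4n)$.

If $\epsilon>4/9$, take $j=1$. Then $\Lambda=n^{9\epsilon-4-o(1)}$, so a constant $r$ depending only on $\epsilon$ suffices.
\end{proof}

\end{document}
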